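# A Simpler Proof That Kernel Calibration Error Vanishes Exactly at Perfect Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum mean calibration error (MMCE) of Kumar, Sarawagi and Jain is zero exactly when a model is perfectly calibrated, provided the kernel is universal. The short proofs of this theorem quote its one nontrivial step, either as a uniqueness theorem for measures or as a density theorem in $L^2$. We prove that step directly in a few lines. The idea is to study the sets to which *every* residual with zero kernel embedding can be restricted while its embedding stays zero. These sets form a σ-algebra almost by definition. The proof covers every universal kernel and every Borel distribution, and its only tool from measure theory is bounded convergence.

## 1. Introduction

Kumar et al. (2018) showed that the calibration of a neural network can be improved by adding a kernel penalty, MMCE, to its training loss. Their main theorem justifies the penalty: for a universal kernel, MMCE is zero if and only if the network is calibrated.

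The work lies in one direction. Zero MMCE says that the prediction residual averages to zero against every continuous function of the confidence. Calibration says that it averages to zero over every Borel set of confidences. The original proof connects the two through an informal argument with ramp functions. A second approach uses the density of continuous functions in $L^2$. A third uses the fact that continuous functions determine a measure. The last two are quick to cite, but the cited results carry the difficulty, and their usual proofs need the regularity of Borel measures or Dynkin's π–λ theorem.

We give a proof that needs neither. We strengthen the property to be verified for each set, so that its closure under intersections becomes automatic. It then remains to treat closed sets, complements and countable intersections, each in a line or two.

## 2. Problem Setup

A classifier outputs a label with confidence $r\in[0,1]$. We put $c=1$ if the label is correct and $c=0$ otherwise. Let $P$ be the law of $(r,c)$ and $E$ its expectation. We allow any Borel probability measure on $[0,1]\times\{0,1\}$, which includes every $P$ considered by Kumar et al. (2018).

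We call $P$ *perfectly calibrated* if $E[c\mid r]=r$ almost surely. By the definition of conditional expectation, this means

$$
E[(c-r)\mathbf 1_A(r)]=0\quad\text{for every Borel set }A\subseteq[0,1].\tag{1}
$$

This is the condition that the expected calibration error in Equation 2 of Kumar et al. (2018) is zero, and it is the standard definition (Widmann et al., 2019; Błasiok et al., 2023). One can also phrase calibration with intervals, by asking that accuracy equal mean confidence on each interval. Our proof covers that version too, because it uses Eq 1 only for intervals and derives it for all Borel sets.

Let $\mathcal C$ be the space of continuous real functions on $[0,1]$. Let $k$ be a continuous kernel on $[0,1]$, with reproducing kernel Hilbert space (RKHS) $\mathcal H\subseteq\mathcal C$ and feature map $\phi(t)=k(t,\cdot)$. The kernel is *universal* if $\mathcal H$ is dense in $\mathcal C$ in the uniform norm (Steinwart, 2001). The calibration measure is

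$$
\mathrm{MMCE}(P)=\|\mu\|_{\mathcal H},\qquad \mu=E[(c-r)\phi(r)].
$$

The mean $\mu$ exists because $\phi$ is continuous and bounded. By the reproducing property,

$$
\langle\mu,h\rangle_{\mathcal H}=E[(c-r)h(r)]\quad\text{for all }h\in\mathcal H.\tag{2}
$$

We use the bounded convergence theorem: if uniformly bounded random variables $Z_n$ converge pointwise to $Z$, then $E[Z_n]\to E[Z]$. We call such a $Z$ a *bounded limit*.

## 3. Good Sets from Balanced Residuals

Call a bounded random variable $Z$ **balanced** if

$$
E[Zf(r)]=0\quad\text{for all }f\in\mathcal C.\tag{3}
$$

Differences of balanced variables are balanced, by linearity. Bounded limits of balanced variables are balanced, by bounded convergence.

Call a Borel set $A\subseteq[0,1]$ **good** if $Z\mathbf 1_A(r)$ is balanced for every balanced $Z$.

### 3.1. Why Ask for More?

The obvious family to study consists of the sets that satisfy Eq 1. But errors can cancel on $A$ and on $B$ without cancelling on $A\cap B$, so this family is not visibly a σ-algebra. This is the obstacle that the π–λ theorem normally removes. Good sets do not have this problem. Restricting to a good set $A$ leaves a balanced variable, which can then be restricted to a good set $B$.

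## 4. Analyzing the Zeros of MMCE

We first prove the main theorem. We then show that the uniqueness theorem quoted in other proofs is the same statement in another form. We end with the extension to full probability vectors.

### 4.1. Zero MMCE and Calibration

**Theorem 1** (Kumar et al., 2018). *Let $P$ be a Borel probability measure on $[0,1]\times\{0,1\}$ and let $k$ be universal. Then $\mathrm{MMCE}(P)=0$ if and only if $P$ is perfectly calibrated.*

*Proof.* By Eq 2, $\mathrm{MMCE}(P)=0$ if and only if $E[(c-r)h(r)]=0$ for all $h\in\mathcal H$. Since $\mathcal H$ is uniformly dense in $\mathcal C$, this holds if and only if $c-r$ is balanced.

Suppose $P$ is calibrated, and let $f\in\mathcal C$. The step function $t\mapsto f(\lfloor nt\rfloor/n)$ is a finite linear combination of indicators of intervals, so $E[(c-r)f(\lfloor nr\rfloor/n)]=0$ by Eq 1. Letting $n\to\infty$ shows that $c-r$ is balanced.

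For the converse, we show that every Borel set is good. Let $Z$ be any balanced variable.

1. *Closed sets.* Let $F$ be closed and nonempty, and put $u(t)=1-\operatorname{dist}(t,F)$. Each $Zu(r)^n$ is balanced, because $u^nf\in\mathcal C$ whenever $f\in\mathcal C$. Since $0\le u\le1$, with $u=1$ exactly on $F$, their bounded limit is $Z\mathbf 1_F(r)$. So $F$ is good.

2. *Complements.* If $A$ is good, then $Z-Z\mathbf 1_A(r)$ is balanced. So $[0,1]\setminus A$ is good.

3. *Countable intersections.* If $A_1,A_2,\dots$ are good, then $Z\mathbf 1_{A_1}(r)\cdots\mathbf 1_{A_n}(r)$ is balanced by induction on $n$. The bounded limit is $Z\mathbf 1_{\bigcap_iA_i}(r)$. So $\bigcap_iA_i$ is good.

The good sets thus form a σ-algebra containing the closed sets, and every Borel set $A$ is good. If $c-r$ is balanced, then so is $(c-r)\mathbf 1_A(r)$. Taking $f=1$ in Eq 3 gives Eq 1. □

Kumar et al. (2018) add that MMCE is therefore a proper scoring rule. This holds in the sense that truthful prediction minimizes it. If a model reports the true label distribution at each input $x$, then $r=E[c\mid x]$, and conditioning on $x$ gives Eq 1. Its MMCE is then $0$, the least possible value. Propriety is not strict, since every other calibrated model also scores $0$.

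### 4.2. Relationship with Uniqueness of Measures

Steps 1–3 could be replaced by a citation of the following classical fact, applied to the measures $(1-r)P(dr,1)$ and $rP(dr,0)$. Such a citation only renames the problem, since the fact follows just as quickly from Theorem 1.

**Theorem 2** (classical). *Two finite Borel measures $p,q$ on a compact interval are equal if they give the same integral to every continuous function.*

*Proof.* We may assume that the interval is $[1/3,2/3]$ and that $p+q\neq0$. Define

$$
P(dr,1)=\frac{p(dr)}{w\,(1-r)},\qquad P(dr,0)=\frac{q(dr)}{w\,r},
$$

where $w>0$ makes the total mass one. For every bounded Borel function $g$,

$$
w\,E[(c-r)g(r)]=\int g\,dp-\int g\,dq .
$$

Fix any universal kernel. Taking $g\in\mathcal H$ gives $\mathrm{MMCE}(P)=0$, so $P$ is calibrated by Theorem 1. Taking $g=\mathbf 1_A$ now gives $p(A)=q(A)$. □

### 4.3. Full Probability Vectors

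The simplification does not depend on the confidence being one-dimensional. Let $s$ be a predicted vector in the probability simplex $\Delta\subset\mathbb R^K$, and let $e_y$ be the one-hot vector of the true label.

**Theorem 3** (Widmann et al., 2019). *Let $\mathcal H$ be the RKHS of a continuous matrix-valued kernel on $\Delta$, and suppose it is uniformly dense in the continuous functions $\Delta\to\mathbb R^K$. Then $\sup_{\|h\|_{\mathcal H}\le1}E[(e_y-s)^\top h(s)]=0$ if and only if $E[e_y\mid s]=s$ almost surely.*

*Proof.* Define balanced variables and good sets with $s$ and $\Delta$ in place of $r$ and $[0,1]$. By linearity and density, the supremum is zero exactly when the expectation vanishes for every continuous $h$. This says that every coordinate of $e_y-s$ is balanced. If $E[e_y\mid s]=s$, that follows by conditioning on $s$. For the converse, steps 1–3 apply unchanged with $u(t)=\max\{0,1-\operatorname{dist}(t,F)\}$. They give $E[(e_y-s)\mathbf 1_A(s)]=0$ for every Borel $A\subseteq\Delta$. □

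## 5. Related Work

Kumar et al. (2018) introduced MMCE and stated Theorem 1. Their proof passes through two auxiliary suprema and tests against a ramp on a small interval. It assumes that the discrepancy on this interval has a nonzero limit as the interval shrinks. That limit is zero when $r$ has no atoms, so a further argument is needed in general.

The closest later work is Widmann et al. (2019), who prove Theorem 3 using the density of the RKHS. In its shortest form, the density argument says that $E[c-r\mid r]$ is orthogonal to a dense subspace of $L^2$ and hence zero. Widmann et al. (2021) and Marx et al. (2023) instead express calibration as the equality of two distributions and appeal to the injectivity of kernel mean embeddings. For universal kernels, Gretton et al. (2008) derive that injectivity from a metric-space version of Theorem 2 (Dudley, 2002, Lemma 9.3.2). Theorem 1 also follows at once from injectivity on signed measures (Sriperumbudur et al., 2011). Muandet et al. (2020) treat general conditional moments under the assumption that the kernel is integrally strictly positive definite. Błasiok et al. (2023) prove stronger, quantitative bounds for the Laplace kernel in particular.

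In view of Section 4.2, proofs of Theorem 1 should be compared with the quoted step written out. Table 1 does this. Each route uses the kernel step and a continuous cutoff near a closed set, so the saving lies in what comes afterwards.

| Route | Work remaining after the kernel step and the cutoff |
|---|---|
| Density in $L^2$ | Construct $E[c-r\mid r]$, approximate it by simple functions, and prove that Borel sets can be approximated in measure. |
| Uniqueness by regularity (Billingsley, 1999, §1) | Prove that every Borel set lies between a closed and an open set of nearly equal measure. This is a σ-algebra argument with $\varepsilon2^{-n}$ estimates and a truncation. |
| Uniqueness by π–λ (Billingsley, 1995, §3) | Check that Eq 1 defines a λ-system. Form the minimal λ-system, prove it closed under intersections in two rounds using auxiliary λ-systems, and deduce that it is a σ-algebra. |
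| This paper | Steps 2 and 3: subtract, multiply, and take one limit. |

*Table 1.* Passing from continuous functions to Borel sets. The last route uses one family of sets and no estimates.

The ingredients of our proof have earlier sources. The passage from $\mathcal H$ to $\mathcal C$ is standard. It appears for calibration in Vovk (2005), as well as in Gretton et al. (2008) and Kumar et al. (2018). Distance cutoffs and the method of showing that the good sets form a σ-algebra are textbook devices. Multiplying an annihilating measure by functions from an algebra is the idea behind the proof of the Stone–Weierstrass theorem by de Branges (1959). Passing from a class to the objects that preserve it occurs inside the proof of the π–λ theorem and in commutant arguments in spectral theory. Our contribution is to apply this last device to the balanced variables, where a single round suffices. We do not know an earlier proof of Theorem 1 along these lines, although so elementary an argument may be folklore in measure theory.

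## 6. Conclusion

We gave a self-contained proof that MMCE with a universal kernel vanishes exactly at perfect calibration. Asking a set to preserve all balanced residuals makes the passage from closed sets to Borel sets immediate. This removes the regularity, $L^2$ density or π–λ argument on which the other short proofs depend, and it applies equally to full probability vectors.
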